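# Conditional Distribution Forecasts With Asymptotically Ideal Probability Integral Transforms

Claude

*Autonomous unpublished manuscript*

Predictive distributions are checked through their probability integral transforms, which are independent and uniform when the true conditional distribution is known. We ask whether a forecaster who must estimate that distribution nonparametrically can achieve the same. Let the response be bounded and continuously distributed, with a conditional distribution function of Hölder smoothness $s$ in a $d$-variate covariate. For $s>d/2$ we construct randomized forecasts, consistent in probability, such that the law of the entire sequence of transforms after time $n$ approaches the ideal law in total variation. This holds for independent pairs, jointly with the covariates, when the design density is bounded above and below. It also holds, for the transforms alone, in nonlinear autoregressions whose transition density is bounded above and below. For independent pairs the condition $s>d/2$ is necessary. If in that case the conditional density is smooth in the covariate and bounded above and below, then the best accuracy compatible with ideal transforms, over $n$ forecasts after $n$ training pairs, is $n^{-1/2+d/(4s)}$ up to a logarithmic factor. The method rests on exact conditional inference in local logistic models.

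KEY WORDS: Autoregression; Backtesting; Conformal prediction; Local logistic methods; Prediction interval; Prequential analysis; Recursive residuals; Sufficiency; Total variation.

## 1. INTRODUCTION

Suppose that at each time $i$ a forecaster sees a covariate $X_i$, announces a distribution function $\hat F_i$, and then observes a response $Y_i$. The usual check on the forecasts examines the probability integral transforms $U_i=\hat F_i(Y_i)$. If $\hat F_i$ is the true conditional distribution, then the $U_i$ are independent and uniform (Rosenblatt 1952), and they are independent of exogenous covariates. This is the null hypothesis behind prequential analysis (Dawid 1984) and the standard tests of interval and density forecasts (Christoffersen 1998; Diebold, Gunther, and Tay 1998; Engle and Manganelli 2004).

In practice the conditional distribution must be estimated. Hall, Wolff, and Yao (1999) developed local logistic and adjusted Nadaraya–Watson estimators for this purpose, with prediction intervals for time series in view. Their theory concerns one forecast at a time. So do later coverage results, including those of Lei and Wasserman (2014), Chernozhukov, Wüthrich, and Zhu (2021), Conrad et al. (2026), and, for Markov processes, Dai, Wu, and Politis (2026). Such results do not determine the joint law of the transforms, because successive forecasts share their estimation errors and the squares of those errors are not summable. Even in parametric models, tests commonly need a correction for estimation (Bai 2003; Escanciano and Olmo 2010).

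Exactly ideal transforms are known where there is a suitable sufficient statistic. Examples are the recursive residuals of the Gaussian linear model (Brown, Durbin, and Evans 1975), the conditional transforms of O'Reilly and Quesenberry (1973), and the on-line compression models of Vovk, Gammerman, and Shafer (2005). For independent pairs, conformal predictive distributions can be universally consistent and have independent uniform transforms (Vovk 2019). However, those transforms need not be independent of the covariates, and the argument does not apply to an autoregression.

One may try to remove the dependence on covariates by conditioning within small cubes of side $h$. Kim et al. (2022) and Battey and Reid (2026) used piecewise constant approximations in related ways. The direct analysis of this device requires $nh^2\to0$ and $nh^d\to\infty$, which is possible only if $d=1$. In a different direction, randomized forecasts can be made to pass a test specified in advance (Foster and Vohra 1998; Sandroni 2003). Here we ask for a guarantee that is uniform over all tests of the transforms.

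In this article we show that such a guarantee is possible, and for regression we determine its cost. Let $s$ be the smoothness of the conditional distribution function in the covariate. Under the boundedness conditions of Section 3, we prove three results.

First, one forecaster, depending only on $d$, works for every $s>d/2$. It is consistent in probability, and its whole sequence of transforms after time $n$ is asymptotically ideal in total variation. For independent pairs this holds jointly with the covariates. It also holds for the transforms of a nonlinear autoregression of order $d$. No derivatives in the response variable are needed beyond the existence of a transition density in the autoregression.

Second, for independent pairs and $s\le d/2$, every consistent forecaster fails. There is a fixed distribution under which its transforms and covariates can be distinguished from ideal ones with certainty.

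Third, for independent pairs with a smooth positive conditional density and $s>d/2$, ideal transforms over times $n+1,\dots,2n$ can be combined with error $n^{-1/2+d/(4s)}$, up to logarithms, and with no smaller order. The usual optimal rate $n^{-s/(2s+d)}$ is therefore incompatible with ideal transforms.

The construction starts from the local logistic model of Hall et al. (1999), who chose it because it has arbitrary order and stays between 0 and 1. We use a further property: it is an exponential family. Instead of estimating its coefficients, we eliminate them by conditioning, as in Cox (1958).

Section 2 describes the method and Section 3 states its properties. Proofs are in the Appendix.

## 2. METHODOLOGY

Let $X_i\in[0,1)^d$ and $Y_i\in[0,1)$. Write $F(y|x)$ for the conditional distribution function and $F(I|x)$ for the conditional probability of an interval $I$. A *forecaster* chooses a distribution function $\hat F_i$ using the earlier pairs, the covariate $X_i$, and random numbers independent of the data. Put

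$$U_i=\hat F_i(Y_i),\qquad D_i=\sup_y|\hat F_i(y)-F(y|X_i)|.$$

We specify forecasts on $[0,1)$, and extend them by 0 to the left and 1 to the right. A *blank* forecast is constant on $[0,1)$, with a fresh uniform random number as its value. Blank forecasts have ideal transforms and carry no information. The problem is to keep the first property while making $D_i$ small.

### 2.1 An Exact Step for the Logistic Model

A *reservoir* consists of a fixed list of vectors $v_1,\dots,v_K$ in $\mathbb R^m$ and a state $T$ satisfying $N(T)>0$, where

$$N(t)=\#\Big\{z\in\{0,1\}^K:\sum_j z_jv_j=t\Big\}.$$

Let $\Lambda(u)=e^u/(1+e^u)$. If the binary variables $Z_j$ are independent with means $\Lambda(\theta^Tv_j)$, then $\sum_j Z_jv_j$ has the law $\nu_\theta(t)\propto N(t)\exp(\theta^Tt)$.

Given a new vector $v$, a binary label $Z$, and a number $V\in[0,1]$, put $T^+=T+Zv$ and

$$q(t)=\frac{N(t)}{N(t)+N(t-v)},\qquad
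U=\begin{cases}q(T^+)V,&Z=0,\\ q(T^+)+\{1-q(T^+)\}V,&Z=1.\end{cases}\tag{1}$$

Then *update* the state, using a fresh random number, to $T'=T^+$ with probability $q(T^+)$ and to $T'=T^+-v$ otherwise. The list is left unchanged, and $N(T')>0$.

Suppose that $T\sim\nu_\theta$, that $Z$ has mean $\Lambda(\theta^Tv)$, that $V$ is uniform, and that the three are independent. Then

$$U\text{ is uniform},\qquad T'\sim\nu_\theta,\qquad U\text{ and }T'\text{ are independent}.\tag{2}$$

Indeed, $P(T^+=t,Z=z)$ is proportional to $N(t-zv)\exp(\theta^Tt)$, so $P(Z=0|T^+)=q(T^+)$ for every $\theta$. Hence $U$ is uniform given $T^+$, and $(T^+,T')$ has the same law as $(T^+,T)$. Also, $U$ and $T'$ are independent given $T^+$. This proves (2).

Thus $U$ is a randomized conditional transform of the classical kind. The update returns the reservoir to its original law, so it can be used again.

### 2.2 Local Logistic Forecasts

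The tuning constants are an integer $n$, a degree $\ell$, a bandwidth $h$ with $1/h$ an integer, a depth $J$, and a probability $\kappa$.

*Features.* Partition $[0,1)^d$ into cubes $Q=x_Q+h[0,1)^d$. Let $\phi=(1,\phi_2,\dots,\phi_m)^T$ list the monomials in $d$ variables of degree at most $\ell$. An observation with covariate $x_Q+hz\in Q$ receives the feature vector $v$ with coordinates

$$v^{(1)}=1,\qquad v^{(\alpha)}=n^{-1}\{\lfloor n\phi_\alpha(z)\rfloor+\beta_\alpha\},\quad 2\le\alpha\le m,$$

where the $\beta_\alpha$ are fresh fair bits. Features lie in the lattice $\Gamma=\mathbb Z\times n^{-1}\mathbb Z^{m-1}$. Without the rounding, the state of a reservoir would generally determine all of its labels when $\ell\ge1$.

*Working responses.* For each observation we draw in advance a uniform variable $Y^\dagger$ and a coin that shows heads with probability $\kappa$. The working response $\tilde Y$ equals $Y^\dagger$ on heads and $Y$ on tails. Its conditional law is $\tilde F(I|x)=(1-\kappa)F(I|x)+\kappa|I|$. This keeps log odds finite when $F$ has gaps in its support.

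*Training.* Call the half-open dyadic intervals of length $2^{-j}$ *nodes* if $0\le j<J$, and *leaves* if $j=J$. Write $I_0$ and $I_1$ for the left and right halves of a node $I$. We model each split logistically, as is done in dependent tail-free processes (Jara and Hanson 2011).

Divide $n'\le n$ training pairs into groups $0,\dots,J-1$ of size $\lfloor n'/J\rfloor$. For each cube $Q$ and each node $I$ of length $2^{-j}$, form a reservoir. Its list comprises the features of the pairs in group $j$ with $X\in Q$ and $\tilde Y\in I$. Its initial state is the sum of those features for which $\tilde Y\in I_1$.

*Forecasting.* Given $X_i\in Q$, draw its feature $v$ and a uniform variable $V$. Let $T_I$ and $q_I$ be the state and the function in (1) for the reservoir $(Q,I)$. Put $a_I=q_I(T_I)$ and $b_I=q_I(T_I+v)$. Define $G_I\equiv V$ on each leaf, and on each node define

$$G_I(y)=\begin{cases}a_IG_{I_0}(y),&y\in I_0,\\ b_I+(1-b_I)G_{I_1}(y),&y\in I_1.\end{cases}\tag{3}$$

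Let $G=G_{[0,1)}$. If $G$ is nondecreasing, announce $G$ on tails and the constant $G(Y_i^\dagger)$ on heads, so that $U_i=G(\tilde Y_i)$. Otherwise announce a blank forecast. In either case, after seeing $Y_i$, update each reservoir $(Q,I)$ with $\tilde Y_i\in I$, using the label $Z=1(\tilde Y_i\in I_1)$.

### 2.3 Time Series and an Unlimited Horizon

In an autoregression the response that updates a reservoir also enters the next covariate. We break this feedback by using each cube at most once between pauses, during which the series forgets its past. The pauses also supply training data.

Divide time into epochs $(n,2n]$, with $n$ a power of 2. Issue blank forecasts in the finitely many epochs for which the following recipe is undefined. In the epoch $(n,2n]$ take

$$\ell=\lfloor d/2\rfloor,\quad 1/h=\Big\lceil\big(ne^{-\sqrt{\log n}}\big)^{1/d}\Big\rceil,\quad J=\lceil\log_2\log n\rceil,\quad\kappa=2^{-J}.$$

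Let $g$ be the least power of 2 with $g\ge(\log n)^2$. Cut the epoch into cycles of length $g^2$, and cut each cycle into segments of length $2g$. In each cycle choose one segment uniformly at random to be a *pause*.

During a pause all forecasts are blank, and the $g$th pair is set aside. The pairs set aside in one epoch train new reservoirs for the next, so that $n'\asymp n/(\log n)^4$.

The maximal stretches of an epoch outside the pauses are *runs*. A time in a run is *active* if its cube has not been visited earlier in that run. At active times we forecast and update as in Section 2.2. At all other times we issue a blank forecast and make no update.

## 3. THEORETICAL PROPERTIES

Let $\|\cdot\|_s$ be the Hölder norm on $[0,1)^d$. With $r=\lceil s\rceil-1$, it is the sum of the suprema of the absolute derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. Fix $L\ge2$. We use the following conditions.

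C1. Each $F(\cdot|x)$ is continuous, and $\sup_y\|F(y|\cdot)\|_s\le L$.

C2. (Regression.) The pairs $(X_i,Y_i)$ are independent and identically distributed, and $X_i$ has a density between $1/L$ and $L$.

C3. (Autoregression.) We have $X_i=(Y_{i-1},\dots,Y_{i-d})$. The law of $Y_i$ given the past is $F(\cdot|X_i)$, and each $F(\cdot|x)$ has a density between $1/L$ and $L$ on $[0,1)$. The initial values are arbitrary.

C4. Each $F(\cdot|x)$ has a density $f(\cdot|x)$ between $1/L$ and $L$ on $[0,1)$, and $\sup_y\|f(y|\cdot)\|_s\le L$.

The *record* at time $i$ is $(X_i,U_i)$ under C2, and $U_i$ under C3. Under its *ideal law* the $U_i$ are independent and uniform; under C2 they are also independent of the covariates, which keep their true law. Let $\Delta_n$ be the total variation distance between the actual and ideal laws of the record at all times $i>n$. Define $\Delta_{n,2n}$ in the same way for $n<i\le2n$. Total variation is normalized to have maximum 1.

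*Remark 1: The Conditions.* Condition C4 implies C1. Under C2, a real response may first be mapped into $(0,1)$ by a fixed increasing bijection. This leaves C1 unaffected, although the forecasts may then put mass at $\pm\infty$ on the original scale. Under C3 the covariates cannot be included in the independence claim, because consistency makes $U_i$ nearly a function of $(X_i,X_{i+1})$.

**Theorem 1.** Let $s>d/2$, and assume C1 and either C2 or C3. Put $s_0=\min(s,\lfloor d/2\rfloor+1)$. The forecaster of Section 2.3 satisfies

$$E(D_n)\to0,\qquad \Delta_n\le n^{1/2-s_0/d+o(1)}\to0.$$

*Remark 2: Tests and Prediction Intervals.* Any test of the record after time $n$ that has level $\alpha$ under the ideal law has actual level at most $\alpha+\Delta_n$. This includes sequential tests that run forever, and no correction for estimation is needed.

The interval $\{y:\alpha/2<\hat F_i(y)\le1-\alpha/2\}$ misses $Y_i$ exactly when $U_i\notin(\alpha/2,1-\alpha/2]$. Its whole sequence of misses after time $n$ is therefore within $\Delta_n$ of independent Bernoulli trials with probability $\alpha$. The same bound holds jointly over all $\alpha$.

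*Remark 3: Conditional Independence.* Suppose that the triples $(X_i,Y_i,W_i)$ are independent and identically distributed, with $W_i$ independent of $Y_i$ given $X_i$. Adding $W_i$ to the record does not increase $\Delta_n$, because $W_i$ can be generated from $X_i$. Under C1 and C2 with $s>d/2$, any exact test of independence between the $U_i$ and the $(X_i,W_i)$ is thus an asymptotically valid test of conditional independence. No condition is placed on the law of $W_i$ given $X_i$.

The next two theorems determine the attainable accuracy. Put

$$r_n=\min\{1,\;n^{-1/2+d/(4s)}\}.$$

**Theorem 2.** Let $s>d/2$, and assume C2 and C4. Suppose that $nh^{2s}\le1$ and $nh^d\ge n^{c_0}$ for a fixed $c_0>0$. Train the method of Section 2.2 on the first $n$ pairs and use it at all times $n<i\le2n$, with $\ell=\lceil s\rceil-1$, $\kappa=0$, and $2^{-J}\asymp(\log n)^2(nh^d)^{-1/2}$. Put $\eta_n=(n\log n)^{1/2}(h^s+n^{-1})$. Then, uniformly over the distributions allowed by C2 and C4,

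$$\Delta_{n,2n}\le C\eta_n,\qquad P\Big\{\max_{n<i\le2n}D_i>C(\log n)^2(nh^d)^{-1/2}\Big\}\le C\eta_n.$$

In particular, $1/h=\lceil(n^{1/2}\log n)^{1/s}\rceil$ gives $\Delta_{n,2n}\to0$ and $\max_{n<i\le 2n}D_i=O_p\{r_n(\log n)^3\}$, uniformly.

**Theorem 3.** Let $s>0$, and let $\mathcal P$ be the class of distributions satisfying C2 and C4 with uniform covariates. Consider the property

$$n^{-1}\sum_{i=n+1}^{2n}D_i^2=o_p(r_n^2).\tag{4}$$

a. Suppose that a sequence of forecasters, indexed by $n$, satisfies (4) when $Y_i$ is uniform and independent of $X_i$. Then $\sup_{\mathcal P}\Delta_{n,2n}\to1$.

b. Suppose that a single forecaster satisfies (4) under every member of $\mathcal P$. Then there is a fixed member of $\mathcal P$ under which $\Delta_n=1$ for every $n$.

*Remark 4: The Threshold.* If $s\le d/2$, then $r_n=1$ and (4) follows from $E(D_n)\to0$. Combining Theorems 1 and 3, a forecaster with $E(D_n)\to0$ and $\Delta_n\to0$ under every distribution satisfying C1 and C2 exists *if and only if* $s>d/2$.

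*Remark 5: Comparison With Optimal Estimation.* The rate $n^{-s/(2s+d)}$ is smaller than $r_n$ by a power of $n$. Theorem 3 therefore applies to every forecaster whose root mean squared error attains that rate on $\mathcal P$, even up to logarithms. The test that detects the failure is simply the correlation of $U_i$ with one function of $X_i$. Passing all such tests forces undersmoothing, in the spirit of the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). Theorem 2 shows that passing all other tests as well costs at most a further logarithmic factor.

*Remark 6: Scope.* The record does not include the responses or the announced functions $\hat F_i$. In Theorem 1 each forecast is uninformative with a probability that tends to 0, whereas in Theorem 2 all $n$ forecasts are accurate with probability at least $1-C\eta_n$. Our lower bounds concern regression, and we do not know whether $s>d/2$ is necessary under C3. The counts $N(t)$ can be computed by convolution in time polynomial in $n$, but the degree of the polynomial grows with $m$. We have not studied numerical performance.

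## APPENDIX: PROOFS

The positive constants $c$ and $C$ may change from line to line, and $n$ is large. Put $k=n'h^d/J$.

### A.1 Preliminaries

Take $\mu=2^{-J}$ for Theorem 1 and $\mu=1/L$ for Theorem 2. In both cases $1/\mu=O(\log n)$, the quantity $k2^{-J}$ eventually exceeds every power of $\log n$, and

$$\mu|I|\le\tilde F(I|x)\le|I|/\mu\quad\text{for all nodes and leaves }I.\tag{A.1}$$

In particular, there are at most $n$ reservoirs.

For Theorem 1 we may replace $s$ by $s_0$. Let $\gamma_I(x)=\log\{\tilde F(I_1|x)/\tilde F(I_0|x)\}$. By the chain rule, $\|\gamma_I\|_s\le B_n$, where $B_n=(\log n)^C$ for Theorem 1 and $B_n=C$ for Theorem 2. The latter bound uses $\|F(I|\cdot)/|I|\,\|_s\le L$.

Let $\theta_{Q,I}$ be the coefficient vector of the Taylor polynomial of degree $\lceil s\rceil-1$ of $z\mapsto\gamma_I(x_Q+hz)$ at 0. Since $|v-\phi(z)|\le m^{1/2}/n$, every $x\in Q$ and every possible feature $v$ of $x$ satisfy

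$$|\gamma_I(x)-\theta_{Q,I}^Tv|\le\varepsilon:=CB_n(h^s+n^{-1}).\tag{A.2}$$

Given $v$, the *model law* of a leaf is obtained by starting from $[0,1)$ and moving from each node $I$ to $I_1$ with probability $\Lambda(\theta_{Q,I}^Tv)$, and to $I_0$ otherwise. Let $\nu_Q$ be the product of the laws $\nu_{\theta_{Q,I}}$ over the reservoirs of $Q$.

**Lemma 1.** Fix the lists and $v$. Suppose that the vector $S_Q$ of states of $Q$ has law $\nu_Q$, that the leaf containing $\tilde Y$ has the model law, and that these are independent of each other and of $V$. Then $G(\tilde Y)$ is uniform, the updated vector $S_Q'$ has law $\nu_Q$, and the two are independent.

*Proof.* Use induction on the depth, the case of depth 0 being trivial. Condition on the state and label of the root. The induction hypothesis applies to the subtree containing $\tilde Y$, and the other subtree is untouched. Hence the value passed up to the root in (3) is uniform and is independent of the new states of all nonroot nodes, which have their product law. This joint law does not depend on the conditioning. Now apply (2) at the root, with the value passed up in place of $V$. ∎

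### A.2 Accuracy and Monotonicity

Let $\Xi=[-\pi,\pi]\times[-\pi n,\pi n]^{m-1}$, the domain of Fourier inversion for $\Gamma$.

**Lemma 2.** Suppose that the training pairs are independent and identically distributed, with a covariate density bounded above and below by positive constants. With probability $1-O(n^{-1})$, every reservoir $(Q,I)$ has size $K\ge c\mu k|I|$ and satisfies

$$\sum_{j=1}^K\sin^2(\xi^Tv_j/2)\ge\lambda K\min(1,|\xi|^2)\quad\text{for all }\xi\in\Xi,\tag{A.3}$$

where $\lambda=c\mu^2$.

*Proof.* First let $z$ be uniform on the unit cube, and consider $A(\xi)=E\sin^2\{\xi^T\phi(z)/2\}$ for $\xi\in[-\pi,\pi]\times\mathbb R^{m-1}$. This function is continuous and is positive except at 0. Near 0 it is at least $c|\xi|^2$, because the monomials are linearly independent.

Moreover, $A(\xi)\to1/2$ as $|\xi|\to\infty$. This follows from the van der Corput bound $|\int_{[0,1]^d}e^{\mathrm iP}|\le CM^{-1/\ell}$, valid for a real polynomial $P$ of degree at most $\ell$ whose nonconstant coefficients have absolute sum $M$ (Stein and Wainger 2001, prop. 2.1). Hence $A(\xi)^{1/2}\ge c_1\min(1,|\xi|)$.

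Replacing $\phi(z)$ by its feature $v$ changes $A(\xi)^{1/2}$ by at most $m^{1/2}|\xi|/n$. For a small $c_2$ and all $|\xi|\le c_2n$, it follows that

$$E\sin^2(\xi^Tv/2)\ge c\min(1,|\xi|^2).\tag{A.4}$$

If $\xi\in\Xi$ and $|\xi|>c_2n$, then $c\le|\xi_\alpha|/n\le\pi$ for some $\alpha\ge2$. Averaging over $\beta_\alpha$ gives $|E\exp(\mathrm i\xi^Tv)|\le|\cos\{\xi_\alpha/(2n)\}|\le1-c$. So (A.4) holds throughout $\Xi$.

The functions $w_\xi(v)=\sin^2(\xi^Tv/2)/\min(1,|\xi|^2)$, for $\xi\ne0$, are bounded by $C$. Their sum over the list of $(Q,I)$ is a sum of independent bounded contributions, one from each pair in the relevant group. By (A.1) and (A.4), its mean is at least $c\mu k|I|$. By Chernoff's inequality it exceeds half its mean, except with probability $\exp(-c\mu k|I|)$. Similarly, $c\mu k|I|\le K\le Ck|I|/\mu$, except with probability $2\exp(-c\mu k|I|)$. These probabilities are smaller than every power of $1/n$.

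In polar coordinates for $\xi$, the function $w_\xi(v)$ has Lipschitz constant at most $Cn$. A net of $n^C$ points of $\Xi$ therefore approximates the family uniformly to within $n^{-2}$. A union bound over the net and the reservoirs completes the proof. ∎

For a given covariate $x$, let $G^0$ be the function obtained from (3) when both $a_I$ and $b_I$ are replaced by $p_I=\tilde F(I_0|x)/\tilde F(I|x)$. On a leaf $I$,

$$G^0=\tilde F([0,\inf I)|x)+V\tilde F(I|x).\tag{A.5}$$

**Lemma 3.** Fix lists satisfying the conclusion of Lemma 2, and fix $x\in Q$, its feature $v$, and $V$. If $S_Q\sim\nu_Q$, then with probability at least $1-n^{-2}$,

$$\sup_y|G(y)-G^0(y)|\le\delta:=C\mu^{-C}\{(k^{-1}\log n)^{1/2}+\varepsilon\}.\tag{A.6}$$

For the tuning constants of either theorem, (A.6) implies that $G$ is nondecreasing.

*Proof.* Consider one reservoir, and write $\theta=\theta_{Q,I}$. By (A.1) and (A.2), after reducing the constant in $\lambda$, we have $\lambda\le\Lambda(\theta^Tv_j)\le1-\lambda$. Hoeffding's inequality gives $|T-E(T)|\le C(K\log n)^{1/2}$ with probability at least $1-n^{-3}$. Fix a possible value $t$ of $T$ in this range.

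For $|\vartheta|\le1$, the probabilities $\Lambda\{(\theta+\vartheta)^Tv_j\}$ lie in $[c\lambda,1-c\lambda]$. Letting $\xi\to0$ in (A.3) shows that the least eigenvalue of $\sum_jv_jv_j^T$ is at least $4\lambda K$. So on the unit ball the convex function

$$\vartheta\mapsto\log E\exp\{\vartheta^T(T-t)\}$$

has a Hessian with least eigenvalue at least $c\lambda^2K$. Its gradient at 0 is $O\{(K\log n)^{1/2}\}$. It therefore has a minimizer with

$$|\vartheta|\le C\lambda^{-2}(K^{-1}\log n)^{1/2}<1,\tag{A.7}$$

and the law $\nu'=\nu_{\theta+\vartheta}$ has mean $t$.

Let $\chi$ be the characteristic function of $T-t$ under $\nu'$. From $|1-p+pe^{\mathrm iu}|^2=1-4p(1-p)\sin^2(u/2)$ and (A.3),

$$|\chi(\xi)|\le\exp\{-c\lambda^2K\min(1,|\xi|^2)\},\qquad\xi\in\Xi.$$

Recall that $K\le n$, that $K$ exceeds every power of $\log n$, and that $1/\lambda=O\{(\log n)^2\}$. Thus the integral of $|\chi|$ over the part of $\Xi$ where $|\xi|>K^{-2/5}$ is smaller than every power of $1/n$.

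Where $|\xi|\le K^{-2/5}$, we have $\log\chi(\xi)=-\xi^T\Sigma\xi/2+O(K^{-1/5})$, and the covariance matrix $\Sigma$ has norm at most $CK$. In that region $\operatorname{Re}\chi(\xi)\ge\frac12\exp(-CK|\xi|^2)$. The inversion formula

$$|\Xi|\,\nu'(t+u)=\int_\Xi\chi(\xi)\exp(-\mathrm i\xi^Tu)\,d\xi,\qquad u\in\Gamma,$$

together with $|\exp(\pm\mathrm i\xi^Tv)-1|\le C\min(1,|\xi|)$, now gives

$$|\Xi|\,\nu'(t)\ge cK^{-m/2},\qquad|\Xi|\,|\nu'(t\pm v)-\nu'(t)|\le C(\lambda^2K)^{-(m+1)/2}.$$

Combining these with (A.7), we obtain

$$\frac{N(t\pm v)}{N(t)}=e^{\mp(\theta+\vartheta)^Tv}\,\frac{\nu'(t\pm v)}{\nu'(t)}
=e^{\mp\theta^Tv}\big[1+O\{\lambda^{-m-1}(K^{-1}\log n)^{1/2}\}\big].$$

By (1), (A.2), and a union bound, with probability at least $1-n^{-2}$ every node satisfies

$$\max(|a_I-p_I|,|b_I-p_I|)\le\delta_I:=C\mu^{-C}\{\log n/(k|I|)\}^{1/2}+\varepsilon.$$

All of the functions in (3) take values in $[0,1]$. Hence on $I_z$, for $z=0,1$,

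$$|G_I-G_I^0|\le\delta_I+\frac{\tilde F(I_z|x)}{\tilde F(I|x)}\,|G_{I_z}-G^0_{I_z}|.$$

Iterating gives $|G(y)-G^0(y)|\le\sum_{I\ni y}\tilde F(I|x)\delta_I$, with the sum taken over nodes. By (A.1) this is bounded by geometric series, which yield (A.6).

Finally, (A.1) and (A.5) show that $G^0$ rises by at least $\mu2^{-J}$ from one leaf to the next. It suffices to check that $2\delta\le\mu2^{-J}$. For Theorem 1, $\delta$ is smaller than every power of $1/\log n$. For Theorem 2, $\delta\le C(\log n)(nh^d)^{-1/2}$. The inequality holds in both cases. ∎

### A.3 Proof of Theorem 2

Define a *model process* by two changes. First, draw the label of each training pair in a reservoir $(Q,I)$ with mean $\Lambda(\theta_{Q,I}^Tv)$, given its covariate, feature, and node. This leaves the law of the lists unchanged. Second, at each forecasting step draw the leaf of $\tilde Y_i$ from the model law. Retain the conditional law of the coin, $Y_i^\dagger$, and $Y_i$ given that leaf.

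Bernoulli laws whose log odds differ by at most $\varepsilon$ have Kullback–Leibler divergence at most $\varepsilon^2/8$. By the chain rule and Pinsker's inequality, the actual and model processes differ in total variation by at most

$$C(nJ)^{1/2}\varepsilon.\tag{A.8}$$

In the model process, condition on all covariates and lists. Each training pair enters at most one reservoir, so the initial states have law $\prod_Q\nu_Q$. By Lemma 1 and induction on time, the variables $G(\tilde Y_i)$ are independent and uniform. At each time the current states have law $\prod_Q\nu_Q$ and are independent of the earlier such variables.

By Lemmas 2 and 3, (A.6) holds at all $n$ steps with probability $1-O(n^{-1})$. On that event $U_i=G(\tilde Y_i)$ for every $i$, and (A.5) gives $D_i\le\delta+L2^{-J}$. Since $J=O(\log n)$, the bound (A.8) is $O(\eta_n)$. Both conclusions follow. ∎

### A.4 Proof of Theorem 1

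Fix an epoch $(n,2n]$, and put $\zeta_n=(nJ)^{1/2}\varepsilon+n^{-1}$. Since $s_0\le d$, we have $\zeta_n\le n^{1/2-s_0/d+o(1)}$. Let $P_n$ be the law of the record up to time $n$, and let $\Pi_n$ be the ideal law on the epoch. We show that

$$\|P_{2n}-P_n\otimes\Pi_n\|_{\rm TV}\le C\zeta_n.\tag{A.9}$$

*Regression.* Under C2, the record up to time $n$ does not involve the responses set aside for training this epoch. Pass to the model process of Section A.3, with forecasting steps only at active times. Condition on that record, the schedule of pauses, all covariates, and the lists. The active times are then fixed, and the states have law $\prod_Q\nu_Q$. The argument of Section A.3 applies, and the blank forecasts contribute further independent uniform variables. This proves (A.9).

*Autoregression.* Under C3, the $d$-step transition density of the Markov chain $\{X_i\}$ lies between $L^{-d}$ and $L^d$. By Doeblin's theorem the chain has a stationary density within the same bounds, and its $j$-step law from any point is within $Ce^{-cj}$ of stationarity in total variation.

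Consider each pause in this epoch or the preceding one. Integrate out its unused observations. Then replace its training covariate, and the first covariate after the pause, by fresh draws from the stationary law. The total cost in total variation is at most $Cn\exp\{-c(\log n)^2\}=O(n^{-1})$. The training pairs are now independent and identically distributed, and they are independent of $X_{n+1}$ and of the record up to time $n$. Next pass to the model process, at the cost (A.8).

Condition on the schedule, the lists, $X_{n+1}$, and the record up to time $n$. Put $U_i^*=G(\tilde Y_i)$ at active times and $U_i^*=U_i$ otherwise. We claim that at the start of each run the states have law $\prod_Q\nu_Q$, independently of the first covariate of the run and of the earlier $U_i^*$. This is true for the first run.

Suppose that it is true for a given run, and condition also on that covariate and those $U_i^*$. Reveal the run step by step, revealing the states of a cube only when it is first visited. At each stage the unvisited cubes still have their product law, because nothing revealed has depended on them.

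Take bounded functions $u_j$, one for each time in the run, and bounded functions $e_Q$, one for each cube. With time indices restricted to the run, define

$$M_i=\prod_{j\le i}u_j(U_j^*)\ \prod_{j>i}\int_0^1u_j\ \prod_{Q\text{ visited by time }i}e_Q(S_Q')\ \prod_{\text{other }Q}\int e_Q\,d\nu_Q.$$

Each cube is updated at most once in the run. At an active time, Lemma 1 shows that $(U_i^*,S_Q')$ has the product of the uniform law and $\nu_Q$, given $X_i$ and everything revealed earlier. At an inactive time, $U_i^*$ is a fresh uniform variable and no state changes. Hence $M_i$ is a martingale.

Equate its initial and final expectations, and integrate over the states of the cubes never visited. It follows that the $U_i^*$ of the run and the final states of all cubes are mutually independent, with uniform laws and laws $\nu_Q$. The following pause contributes independent uniform variables and a fresh covariate. The claim therefore holds for the next run.

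Thus the $U_i^*$ of the epoch are independent and uniform, and are independent of the earlier record. At each active time the states of the current cube have conditional law $\nu_Q$. By Lemmas 2 and 3, with probability $1-O(n^{-1})$, (A.6) holds at all active times and $U_i=U_i^*$ throughout. Undoing the modifications gives (A.9).

*Conclusion.* Sum (A.9) over the epochs beginning at $n,2n,4n,\dots$, using the triangle inequality. The total variation distance between laws of sequences is the supremum of the distances between their finite initial segments. Hence

$$\Delta_n\le C\sum_{j\ge0}\zeta_{2^jn}\le n^{1/2-s_0/d+o(1)}$$

when $n$ is a power of 2. Monotonicity of $\Delta_n$ extends the bound to all $n$.

For consistency, take $i\in(n,2n]$. This time lies in a pause with probability $2/g$. Under C2 or C3, $X_i$ shares a cube with any specified earlier covariate with probability at most $Lh$, and runs have length at most $2g^2$. The coin shows heads with probability $\kappa$. Using (A.5), (A.6), and $|\tilde F-F|\le\kappa$, we obtain

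$$E(D_i)\le2/g+2Lg^2h+2\kappa+C\zeta_n+\delta+E\max_{\text{leaves }I}\tilde F(I|X_i).$$

The last term is at most $L2^{-J}$ under C3. Under C2 it tends to 0 by continuity of $F(\cdot|x)$ and dominated convergence. All other terms tend to 0. ∎

### A.5 Proof of Theorem 3

For a function $b$ with $\|b\|_s\le1/2$, let $P_b\in\mathcal P$ have conditional density $1+b(x)(2y-1)$ and conditional distribution function $F_b$.

**Lemma 4.** Suppose that (4) holds under $P_b$, and let $0<\eta<1/2-\|b\|_s$. For all large $n$ there are a function $b'$, with $\|b'-b\|_s\le\eta$ and $\sup|b'-b|=O(n^{-1/2})$, and a test of the record on $(n,2n]$ with the following property. Its rejection probability is at most $\eta$ under the ideal law and at least $1-\eta$ under $P_{b'}$.

*Proof.* Take a smooth function $0\le\psi\le1$ supported inside the unit cube, with $\rho=\int\psi^2>0$. Let $B$ be a constant to be chosen. Partition $[0,1)^d$ into cubes with corners $x_j$ and side $H$, where $1/H=\lfloor(c\eta n^{1/2}/B)^{1/s}\rfloor$. For a vector $\omega$ of signs, put

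$$\psi_\omega(x)=\sum_j\omega_j\psi\{(x-x_j)/H\},\qquad b'=b+Bn^{-1/2}\psi_\omega.$$

Since $\|\psi_\omega\|_s\le CH^{-s}$, a small $c$ ensures that $\|b'-b\|_s\le\eta$. Also, $\bar k=\max(1,nH^d)=O(r_n^{-2})$.

With sums over $n<i\le2n$, write

$$S=n^{-1/2}\sum_i\psi_\omega(X_i)(U_i-\tfrac12)=S'+S'',$$

where $S'$ is the same sum with $F_b(Y_i|X_i)$ in place of $U_i$. Let $N_i$ be the number of these $n$ covariates in the same cube as $X_i$. Work first under $P_b$, so that $|U_i-F_b(Y_i|X_i)|\le D_i\le1$. By the Cauchy–Schwarz inequality, the average of $(S'')^2$ over all sign vectors is at most

$$n^{-1}\sum_iN_iD_i^2\le A\bar k\,n^{-1}\sum_iD_i^2+n^{-1}\sum_iN_i\,1(N_i>A\bar k)$$

for every $A>0$. The first term is $o_p(1)$ by (4). The variable $N_i-1$ is binomial with mean at most $\bar k$, and $N_i\le e^{N_i/2}$. So the mean of the second term is at most

$$e^{-A\bar k/2}E(e^{N_i})\le e^{1+2\bar k-A\bar k/2},$$

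which tends to 0 uniformly in $n$ as $A\to\infty$. It follows that the average over $\omega$ of $E\min\{1,(S'')^2\}$ tends to 0. We may therefore choose nonrandom $\omega=\omega_n$ such that $S''\to0$ in probability under $P_b$.

The likelihood ratio of $P_{b'}$ to $P_b$ for the first $2n$ pairs has second moment at most $(1+2B^2/n)^{2n}\le e^{4B^2}$. The forecaster's random numbers have the same law in both cases. Hence $S''\to0$ in probability under $P_{b'}$ as well.

Integration by parts gives $\int_0^1F_b(y|x)(2y-1)\,dy=1/6$. So under $P_{b'}$ the sum $S'$ has mean $B\rho/6$ and variance at most $1/4$. Under the ideal law, $S$ has mean 0 and variance at most $1/12$. Reject when $S>B\rho/12$. By Chebyshev's inequality, this test has the required error probabilities if $B=B(\eta)$ is large enough. ∎

Part (a) follows by taking $b=0$ and letting $\eta$ be arbitrarily small.

For part (b), put $b_0=0$ and $\epsilon_t=2^{-t-2}$ for $t\ge1$. Given $b_{t-1}$, apply Lemma 4 with $\eta=\epsilon_t$ at a sample size $n_t>2n_{t-1}$, where $n_0=1$, and call the resulting function $b_t$. Since $\sup|b_t-b_{t-1}|=O(n_t^{-1/2})$, we may take $n_t$ so large that the laws of the first $2n_{t-1}$ pairs under $P_{b_t}$ and $P_{b_{t-1}}$ differ by at most $\epsilon_t$ in total variation.

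The functions $b_t$ converge to a limit $b$ with $\|b\|_s\le1/4$. Under $P_b$ the $t$th test rejects with probability at least $1-\sum_{u\ge t}\epsilon_u=1-2\epsilon_t$. Under the ideal law it rejects with probability at most $\epsilon_t$. Thus $\Delta_n\ge1-3\epsilon_t$ whenever $n_t\ge n$. Letting $t\to\infty$ gives $\Delta_n=1$. ∎
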